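\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tcolorbox}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{When Do Directional Corrections Determine the Objective?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot can learn an objective function from human corrections that indicate only a descent direction. Existing guarantees shrink the volume of a weight search space, or bound the distances from the true weights to the cutting planes. Neither implies that the weights are found. This paper determines when they can be found if all that is known about the user is that each correction is a descent direction. For analytic, nondegenerate optimal control problems and a finite set of correction keys, we prove a zero--one law. If the optimal response on every block of keys identifies the weights, then one algorithm recovers almost every weight vector from every such user, exponentially fast and without any margin assumption. Otherwise, one user defeats every algorithm for almost every weight vector. The algorithm executes slightly suboptimal trajectories, and we show that this is necessary in general. Allowing arbitrary averages of two independent keys makes learning impossible. In contrast, for generic features, a keyboard that is switched off in the last few time steps yields $r$ weights to accuracy $\epsilon$ within $(80+o(1))\,r\ln(1/\epsilon)$ corrections, which is optimal up to a universal constant. On the pendulum benchmark of Jin, Murphey, Lu and Mou, learning from every user is impossible with the full keyboard and possible once the last six time steps are disabled.
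\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{user} who cannot demonstrate a good robot motion can often still tell which way the current motion should be pushed. Jin, Murphey, Lu and Mou \cite{jin} built a learning method on this observation. The robot plans with a guess of the weights in its cost function, and the user replies with an input direction along which the true cost decreases. Each reply cuts the weight search space by a half-space, and the volume of this space is shown to decay exponentially. The appeal of the method is how little it asks of the user: any descent direction is acceptable.

The goal posed in \cite{jin} is convergence of the guesses to the true weights. Two difficulties separate this goal from the volume bound.

First, a search space can lose all its volume by becoming flat. The user chooses the key and the time of each correction, and may keep correcting one aspect of the motion while another remains wrong. All of these corrections are valid.

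Second, the robot cannot ask for a different key. It controls only the trajectory that it shows. The hyperplane produced by a key does depend on that trajectory, so the robot has some influence. However, it must choose the trajectory before it knows which key will be pressed.

We therefore ask: \emph{for which robots and interfaces can the objective be learned from every user whose corrections are valid?} We give an exact answer for keyboards. It turns out that offering the user fewer corrections can change the answer from no to yes.

\subsection{Related Work}

\subsubsection{Learning from Corrections}
Coactive learning \cite{coactive,jain} and learning from physical corrections \cite{bajcsy} use improved trajectories. The regret bounds of coactive learning require the feedback to realize a fixed fraction of the possible improvement, up to a slack. The works closest to ours are \cite{jin}, which bounds volume, and its extension to safety constraints by Xie et al. \cite{xie}. The latter obtains finite convergence by assuming that every correction is valid for a whole ball of weights. We assume no such margin. Identifiability of costs from observed optimal motions is studied in \cite{incomplete,receding}; there, the user does not select which derivative is revealed.

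\subsubsection{Cutting Planes with Adversarial Directions}
Gollapudi et al. \cite{gollapudi} introduced a game in which an adversary selects each cut and the learner pays the distance from the hidden point to the hyperplane. After progress in \cite{cai,sakaue}, Gupta et al. \cite{gupta} achieved the optimal total payment $O(\sqrt r)$ on the unit ball in polynomial time. Such bounds control the error only along the normals that the adversary selects. Section~\ref{sec:tilt} gives a learnable problem on which all these methods fail to find the weights, if the robot executes the plans of their guesses. In optimization from derivative signs \cite{karabag}, the learner selects the direction, so this difficulty is absent.

\subsubsection{Excitation and Smoothing}
We borrow three ideas. Vanishing random excitation is classical in adaptive control \cite{chenguo}, and Losey and O'Malley \cite{losey} select environments that make corrections informative. Random perturbations are combined with inscribed ellipsoids in the smoothed online learning of Block and Simchowitz \cite{block}. The volume of the inscribed ellipsoid is the potential of Tarasov, Khachiyan and Erlikh \cite{tke}; see \cite{zhou} for its sharp contraction under central cuts. In our setting the perturbation reaches the normals only through the dynamics, and it also moves the hyperplanes away from the center. The task is to balance these two effects for all keys at once.

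\subsection{Contributions}
\begin{itemize}
\item[(I)] We give a necessary and sufficient condition for learning from every valid keyboard user, in the form of a zero--one law (Corollary~\ref{cor:law}). To our knowledge, no such characterization was known.
\item[(II)] We give one algorithm that converges exponentially whenever the condition holds (Theorem~\ref{thm:conv}).
\item[(III)] We derive consequences for interfaces. Unrestricted averaging of corrections prevents learning (Theorem~\ref{thm:imp}). Disabling the last few time steps generically permits it at the optimal rate (Proposition~\ref{prop:lower} and Theorem~\ref{thm:generic}).
\end{itemize}

Section II states the problem. Section III introduces the condition and outlines the algorithm, and Section IV proves convergence. Section V proves the converse results. Section VI treats examples, and Section VII concludes. The appendices contain the remaining proofs and a discussion.

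\section{Problem Formulation}

As in \cite{jin}, the robot has dynamics $x_{t+1}=f(x_t,u_t)$, with $x_t\in\R^n$, $u_t\in\R^m$ and $x_0$ fixed. Its cost is
\begin{equation}
J(u,\theta)=\sum\nolimits_{t=0}^{T}\theta\tran\phi(x_t,u_t)+h(x_{T+1}),
\qquad u=u_{0:T}\in\R^p,\quad p=m(T+1).
\end{equation}
The unknown true weight vector $\theta^*$ lies in a compact box $\Omega_0\subset\R^r$ with nonempty interior and diameter $R$. The gradient of the cost is affine in the weights:
\begin{equation}
G(u,\theta):=\nabla_uJ(u,\theta)=H(u)\theta+b(u).
\end{equation}

\begin{assumption}\label{ass}
The maps $f,\phi,h$ are real analytic. There is a continuous map $\theta\mapsto u^\theta$ on $\Omega_0$ such that $G(u^\theta,\theta)=0$ and $\nabla_u^2J(u^\theta,\theta)$ is positive definite.
\end{assumption}

Assumption~\ref{ass} is in force throughout. It does not require convexity. We call $u^\theta$ the \emph{plan} for $\theta$. The implicit function theorem and compactness give an open box $\Theta\supset\Omega_0$, a number $\bar g\in(0,1]$, and an analytic map $U$ with
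\begin{equation}\label{eq:U}
G(U(\theta,g),\theta)=g,\qquad U(\theta,0)=u^\theta\qquad(\theta\in\Theta,\ \norm g<2\bar g).
\end{equation}
Here $U(\theta,g)$ is the only solution within a fixed distance of $u^\theta$. It is the local minimizer of $J(u,\theta)-\ip gu$, so it is found by an ordinary trajectory optimization. We call $g$ the \emph{tilt}.

An \emph{interface} is a nonempty set $\A=-\A$ of unit vectors in $\R^p$. A finite interface is a \emph{keyboard}, and its elements are \emph{keys}. One physical button pressed at two different times gives two keys. A correction $a\in\A$ is \emph{valid} at $u$ for $\theta$ if
\begin{equation}\label{eq:valid}
\ip a{G(u,\theta)}<0.
\end{equation}
This is the condition of \cite{jin}. A key is \emph{idle} if $H(u^\theta)\tran a=0$ for all $\theta\in\Theta$. Since $G(u^\theta,\theta^*)=H(u^\theta)(\theta^*-\theta)$, an idle key is never valid at a plan.

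At iteration $k$, a \emph{learner} announces a guess $\theta_k$ and executes an input sequence $u^{(k)}\in\R^p$. Both are measurable functions of a random seed and the earlier responses. A \emph{valid user} responds with some $a_k\in\A$ that is valid at $u^{(k)}$ for $\theta^*$, and is silent only if none exists. The user may know the learner's rule and the whole past, but not its future random draws. The learner \emph{succeeds} if
\begin{equation}\label{eq:success}
\theta_k\to\theta^*\quad\text{and}\quad u^{(k)}\to u^{\theta^*}.
\end{equation}

The \textbf{problem of interest} is to decide when some learner succeeds against every valid user, and how fast. ``Almost every'' always refers to Lebesgue measure.

\begin{remark}
In \cite{jin}, $u^{(k)}=u^{\theta_k}$, so the second limit in (\ref{eq:success}) follows from the first. Our impossibility results therefore cover every update rule in that framework. Keys need not be linearly independent or supported at one time step. In particular, combinations of a bounded number of button presses still form a keyboard.
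\end{remark}

\section{Blind Blocks and the Outline of the Algorithm}

In Sections III and IV, $\A$ is a keyboard, $V_0=\spn\A$ and $q=\dim V_0$. We write $P_V$ for the orthogonal projection onto $V$, and $\Ball$ for the unit ball of $\R^r$.

\subsection{Blind Space for Each Block of Keys}

\begin{definition}
A \emph{block} is a nonzero subspace $V\subset\R^p$ spanned by keys. Its \emph{blind space} at $\theta\in\Theta$ is
\begin{equation}\label{eq:N}
N_V(\theta)=\{v\in\R^r:\ P_VH(U(\theta,g))v=0\ \text{ for all }g\in V^\perp,\ \norm g\le\bar g\}.
\end{equation}
The block is \emph{blind} if $N_V(\theta)\neq\{0\}$ for all $\theta\in\Theta$. A weight vector $\theta$ is \emph{regular} if $N_V(\theta)=\{0\}$ for all blocks $V$.
\end{definition}

By analyticity, it suffices to test arbitrarily small $g$ in (\ref{eq:N}). The sequences $U(\theta,g)$ with $g\in V^\perp$ are those near $u^\theta$ whose component in $V$ is optimal given the other components. They form the graph of the \emph{optimal response} on $V$. So $v\in N_V(\theta)$ says that a small change of the weights along $v$ leaves this response unchanged.

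\begin{lemma}\label{lem:blind}
Let $V$ be a block.
\begin{itemize}
\item[(a)] The dimension of $N_V(\theta)$ is minimal on an open set of full measure. On that set, $N_V(\theta)$ locally has a basis analytic in $\theta$.
\item[(b)] If $\theta,\theta'\in\Theta$ and $\theta'-\theta\in N_V(\theta)$, then $\theta'-\theta\in N_V(\theta')$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The space $N_V(\theta)$ is the kernel of $\int (H\tran P_VH)(U(\theta,g))\,dg$. The integral is over the ball in (\ref{eq:N}), with a point mass if $V^\perp=\{0\}$. This matrix is analytic in $\theta$. Its rank is therefore maximal outside the zero set of a nonzero analytic function, and Cramer's rule gives the basis.

(b) Put $v=\theta'-\theta$ and $\theta(s)=\theta+sv$. The set of $s\in[0,1]$ with $v\in N_V(\theta(s))$ is closed and contains $0$. We show that it is open. For $s$ in this set and $g\in V^\perp$, let
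\[
\Psi(g)=G\big(U(\theta(s),g),\theta(s')\big)=g+(s'-s)H(U(\theta(s),g))v.
\]
Then $\Psi(g)\in V^\perp$. For $s'$ near $s$, the map $\Psi$ is $C^1$-close to the identity, so the image of a small ball contains a neighborhood of $0$ in $V^\perp$. Uniqueness in (\ref{eq:U}) gives $U(\theta(s'),\Psi(g))=U(\theta(s),g)$ on that ball. Hence $v\in N_V(\theta(s'))$.
\end{proof}

There are finitely many blocks. So either some block is blind, or the regular vectors form an open set of full measure. The following sufficient condition needs only one rank computation per key.

\begin{definition}
The \emph{rank condition} holds at $\theta$ if, for every key $a$ and every $v\ne0$, the function $g\mapsto\ip a{H(U(\theta,g))v}$ on $V_0^\perp$ has a nonzero value or a nonzero differential at $g=0$.
\end{definition}

It implies regularity, because $V_0^\perp\subset V^\perp$ for every block. By analyticity, if it holds at one $\theta$, then it holds at almost every $\theta$.

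\subsection{Outline of the Algorithm}

Let $\theta+B\Ball$, with $B$ positive definite, be the maximum volume ellipsoid (MVE) inscribed in the current search space. For a key $a$, define the \emph{slack}
\begin{equation}\label{eq:slack}
\sigma_a(g)=\tfrac12\norm{BH(U(\theta,g))\tran a}-|\ip ag|,
\qquad \sigma(g)=\min_{a\in\A}\sigma_a(g).
\end{equation}

\begin{tcolorbox}[title=\textbf{Tilted Cutting-Plane Algorithm (Outline)}]
For $k=1,2,\dots$:

\textbf{Step 1:} Compute the MVE $\theta_k+B_k\Ball$ of $\Omega_{k-1}$, and announce $\theta_k$.

\textbf{Step 2:} Draw a tilt $g$ with $\sigma(g)\ge0$ and $\norm g\le\norm{B_k}$ by the procedure of Section~\ref{sec:choice}. Execute $u^{(k)}=U(\theta_k,g)$.

\textbf{Step 3:} On receiving $a_k$, set $\Omega_k=\{\theta\in\Omega_{k-1}:\ip{a_k}{G(u^{(k)},\theta)}\le0\}$. If the user is silent, set $\Omega_k=\Omega_{k-1}$.
\end{tcolorbox}

With $g=0$ this is the algorithm of \cite{jin}. The next lemma is a crude variant of the contraction in \cite{tke} for cuts that miss the center. Its proof is in Appendix~\ref{app:cut}.

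\begin{lemma}\label{lem:cut}
Every $\Omega_k$ contains $\theta^*$ and has nonempty interior. If the user responds at iteration $k$, then $\det B_{k+1}\le e^{-1/40}\det B_k$.
\end{lemma}

\subsection{Geometric Interpretation}

At $u=U(\theta,g)$, key $a$ produces the hyperplane
\begin{equation}\label{eq:plane}
\{\theta':\ \ip ag+\ip{H(u)\tran a}{\theta'-\theta}=0\}.
\end{equation}
The inequality $\sigma_a(g)\ge0$ says that it meets the ellipsoid $\theta+\frac12B\Ball$. A tilt rotates this hyperplane through $H(u)$, which is useful. It also translates the hyperplane through $\ip ag$, which is harmful. If the search space is flat along the normal of some key, a random tilt will typically move that hyperplane off the search space. The user can then press that key and reveal nothing.

The robot must therefore keep $g$ orthogonal to the block $V$ of such keys. The remaining tilts rotate their hyperplanes about the center. Definition (\ref{eq:N}) collects the directions that none of these rotated hyperplanes can cut. If there are none, some key in $V$ gains slack. This key can be released, which frees another direction for the tilt.

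\section{Algorithm Implementation and Convergence Analysis}

\subsection{Choice of the Tilt}\label{sec:choice}

Let $\Lambda\ge1$ be a Lipschitz constant of all $\sigma_a$ on $\norm g\le\bar g$, uniform over $\theta\in\Omega_0$ and $\norm B\le R$. It depends only on the known model. Write $\ell=\norm B$ for the longest semiaxis.

\begin{tcolorbox}[title=\textbf{Tilt Procedure}]
Set $g_0=0$ and $\rho_0=\frac12\min\{\ell,\bar g\}$. For $i=0,\dots,q-1$:
\begin{enumerate}
\item Draw $g_{i+1}$ uniformly from the ball in $V_i^\perp$ with center $g_i$ and radius $\rho_i/(2\Lambda)$.
\item List the keys in $V_i$ by nondecreasing $\sigma_a(g_{i+1})$. Let $V_{i+1}$ be the span of the longest initial part of the list that does not span $V_i$.
\item Let $\rho_{i+1}$ be the minimum of $\rho_i/2$ and of $\sigma_a(g_{i+1})$ over all keys $a\notin V_{i+1}$.
\end{enumerate}
Let $\hat g$ maximize $\sigma$ over $g_1,\dots,g_q$, and put $\hat\rho=\min\{\sigma(\hat g),\rho_0\}$. Output a uniform point $g$ of the ball in $\R^p$ with center $\hat g$ and radius $\hat\rho/(2\Lambda)$.
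\end{tcolorbox}

One iteration solves $q+1$ trajectory optimizations and executes only the last. It never enumerates the blocks.

We check that the procedure meets the requirements of Step 2. By induction, $\dim V_i=q-i$, $g_i\in V_i^\perp$ and $\rho_i\ge0$, because
\begin{equation}\label{eq:inv}
\sigma_a(g_{i+1})\ge\rho_i/2\quad(a\notin V_i),\qquad
\sigma_a(g_{i+1})=\tfrac12\norm{BH(U(\theta,g_{i+1}))\tran a}\quad(a\in V_i).
\end{equation}
Since $V_q=\{0\}$, we have $\hat\rho\ge\rho_q$, and the output satisfies $\sigma(g)\ge\hat\rho/2\ge0$. Since $\rho_i\le2^{-i}\rho_0$, all the sampling balls lie within distance $2\rho_0=\min\{\ell,\bar g\}$ of the origin.

\subsection{Margin Created by the Tilt}

We use a standard sublevel estimate, proved in Appendix~\ref{app:sub}.

\begin{lemma}\label{lem:sub}
Let $K$ be compact and let $X$ be a closed Euclidean ball. Let $F(\xi,z)$, $\xi\in K$, be vector valued and analytic in $z$ near $X$, with jointly continuous $z$-derivatives. Suppose $F(\xi,\cdot)\not\equiv0$ for every $\xi$. Then there is an integer $D\ge1$ such that at each point of $K\times X$ some $z$-derivative of order between $0$ and $D$ is nonzero. For any such $D$ there is $c>0$ with
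\[
\Pr\{\norm{F(\xi,z)}<c(\beta\rho)^D\}\le\beta
\]
whenever $\xi\in K$, $\beta\in(0,1)$, and $z$ is uniform on a ball of radius $\rho\le1$ inside $X$.
\end{lemma}

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend on the model, the keyboard and $\theta^*$, but not on the search space or on $\beta$. The next lemma gives all keys a margin that is polynomial in the \emph{longest} axis of the search space, however flat that space is.

\begin{lemma}\label{lem:margin}
Let $\theta^*\in\Omega_0$ be regular. There is $\nu\ge1$ with the following property. Let $\Omega\subset\Omega_0$ be any convex body containing $\theta^*$, with MVE $\theta+B\Ball$, and let $\beta\in(0,1)$. With probability at least $1-\beta$, the output of the tilt procedure satisfies
\begin{equation}\label{eq:margin}
\min_{a\in\A}|\ip a{G(U(\theta,g),\theta^*)}|\ge c\,\beta^C\ell^{\nu}.
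\end{equation}
One can take $\nu=q+1$ if $f$ is affine and $\phi,h$ are polynomials of degree at most two. One can take $\nu=2$ if the rank condition holds at $\theta^*$.
\end{lemma}
\begin{proof}
We use a bounded number of events, each of conditional probability at least $1-\beta$. Rescaling $\beta$ at the end changes only $c$. John's theorem \cite{ball} gives
\begin{equation}\label{eq:john}
\Omega\subset\theta+rB\Ball,\qquad\text{hence}\qquad \norm{\theta-\theta^*}\le r\ell.
\end{equation}

\emph{1) A long direction outside all blind spaces.} Choose $\epsilon_0>0$ so that all weights within distance $\epsilon_0$ of $\theta^*$ are regular. Define the compact set
\[
K=\big\{(\theta,v):\ \theta\in\Omega_0,\ \norm v=1,\ \text{and either }\norm{\theta^*-\theta}\le\epsilon_0\text{ or }\theta^*-\theta=\norm{\theta^*-\theta}\,v\big\}.
\]
For $(\theta,v)\in K$ and any block $V$, we have $v\notin N_V(\theta)$. In the first case this is the choice of $\epsilon_0$. Otherwise it follows from Lemma~\ref{lem:blind}(b) and $N_V(\theta^*)=\{0\}$.

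For the given center $\theta$, there is $v$ with $(\theta,v)\in K$ and $c\ell v\in B\Ball$. If $\norm{\theta^*-\theta}\le\epsilon_0$, take the direction of the longest axis. Otherwise take the direction of $\theta^*-\theta$; then $(\epsilon_0/r)v\in B\Ball$ by (\ref{eq:john}), and $\ell\le R$. In both cases
\begin{equation}\label{eq:width}
\norm{By}\ge c\ell\,|\ip vy|\qquad\text{for all }y\in\R^r.
\end{equation}

\emph{2) Releasing the keys.} For each block $V$, Lemma~\ref{lem:sub} applies to $P_VH(U(\theta,g))v$, with $(\theta,v)\in K$ and $g\in V^\perp$. Let $D$ work for all blocks. At stage $i$, with conditional probability at least $1-\beta$,
\begin{equation}\label{eq:stage}
\norm{P_{V_i}H(U(\theta,g_{i+1}))v}\ge c(\beta\rho_i)^D.
\end{equation}
Let $S$ be the shortest initial part of the list that spans $V_i$. There are finitely many sets of keys, so $\max_{a\in S}|\ip ay|\ge c\norm{P_{V_i}y}$ for all $y\in\R^p$. By (\ref{eq:inv}), (\ref{eq:width}) and (\ref{eq:stage}), some key of $S$ has slack at least $c\ell(\beta\rho_i)^D$. The same holds for the last key of $S$ and all later keys. These include every key in $V_i\setminus V_{i+1}$. Keys outside $V_i$ have slack at least $\rho_i/2$. As $\rho_i\le1$ and $\ell\le R$, we obtain
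\[
\rho_{i+1}\ge c\ell(\beta\rho_i)^D.
\]
Starting from $\rho_0\ge c\ell$, this gives
\begin{equation}\label{eq:rho}
\hat\rho\ge\rho_q\ge c\beta^C\ell^\nu,\qquad \nu=1+D+\dots+D^q.
\end{equation}

\emph{3) From slack to margin.} Put $F_a(\theta,g)=\ip a{G(U(\theta,g),\theta^*)}$. The analytic function $u\mapsto\ip a{G(u,\theta^*)}$ on $\R^p$ has a positive derivative along $a$ at $u^{\theta^*}$. So it vanishes on no open set. The map $U(\theta,\cdot)$ is open, and hence $F_a(\theta,\cdot)\not\equiv0$. By Lemma~\ref{lem:sub}, the final draw gives $|F_a|\ge c(\beta\hat\rho)^{D'}$ with probability at least $1-\beta$, for some fixed $D'$.

Moreover, $F_a(\theta^*,g)=\ip ag$, so $D'=1$ works near $(\theta^*,0)$. By (\ref{eq:john}), and since the sampling balls lie in $\norm g\le\ell$, this covers all $\ell\le\ell_0$ for some constant $\ell_0>0$. For such $\ell$, (\ref{eq:margin}) follows from (\ref{eq:rho}). For $\ell_0<\ell\le R$, powers of $\ell$ can be absorbed in $c$, so (\ref{eq:margin}) holds with any exponent $\nu$.

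\emph{4) The two special cases.} If $f$ is affine and $\phi,h$ have degree at most two, then $H(U(\theta,g))$ is affine in $g$. So $D=1$ and $\nu=q+1$.

Under the rank condition, apply Lemma~\ref{lem:sub} with $D=1$ to each function $\ip a{H(U(\theta,g))v}$ separately. Here $\theta$ is near $\theta^*$, $v$ is any unit vector, and $g\in V_0^\perp$ is near $0$. After decreasing $\ell_0$, (\ref{eq:inv}) and (\ref{eq:width}) give $\sigma(g_1)\ge c\ell\beta\rho_0$ for $\ell\le\ell_0$. Thus $\hat\rho\ge c\beta\ell^2$, and part 3) gives $\nu=2$.
\end{proof}

\subsection{Exponential Convergence and Termination Criterion}

\begin{theorem}\label{thm:conv}
Let $\theta^*\in\Omega_0$ be regular, and let $\nu$ be as in Lemma~\ref{lem:margin}. Against every valid user and for every $\beta\in(0,1)$, with probability at least $1-\beta$ the algorithm satisfies, for all $k\ge1$,
\begin{equation}\label{eq:rate}
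\diam\Omega_k+\norm{\theta_{k+1}-\theta^*}+\norm{u^{(k+1)}-u^{\theta^*}}
\le C\Big(\frac k\beta\Big)^{C}\exp\Big(-\frac{k}{40\,\nu r}\Big).
\end{equation}
In particular, it succeeds almost surely.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:margin} at iteration $j$, conditionally on the past, with failure probability $\beta/(2j^2)$. With probability at least $1-\beta$, its conclusion holds for all $j$. Work on this event. Since $\A=-\A$, a valid key then exists at every iteration, and the user always responds.

Fix $k$ and put $d_k=\diam\Omega_k$. By (\ref{eq:john}), $\norm{B_j}\ge d_k/(2r)$ for $j\le k$. So, whichever keys the user chose,
\[
\ip{a_j}{G(u^{(j)},\theta^*)}\le-c(\beta/k)^Cd_k^\nu\qquad(j\le k).
\]
The matrices $H(u^{(j)})$ are uniformly bounded. Hence the first $k$ cuts all retain the ball about $\theta^*$ of some radius $\delta=c(\beta/k)^Cd_k^\nu\le R$. It follows that $\Omega_k$ contains $\theta^*+(\delta/R)(\Omega_0-\theta^*)$. Comparing inscribed ellipsoids and using Lemma~\ref{lem:cut},
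\[
(\delta/R)^r\det B_1\le\det B_{k+1}\le e^{-k/40}\det B_1.
\]
This gives the bound on $d_k$. Both $\theta_{k+1}$ and $\theta^*$ lie in $\Omega_k$, the next tilt has norm at most $d_k$, and $U$ is Lipschitz. So the other two terms are at most $Cd_k$.
\end{proof}

\begin{remark}
The robot can stop once $r\norm{B_k}\le\epsilon$. By (\ref{eq:john}), this certifies $\norm{\theta_k-\theta^*}\le\epsilon$, whether or not $\theta^*$ is regular. For regular $\theta^*$, it almost surely stops within $(40\nu+o(1))\,r\ln(1/\epsilon)$ corrections as $\epsilon\to0$.
\end{remark}

\section{Limits of Learning from Directional Corrections}

\subsection{Hiding a Segment of Weights}

Let $\A$ be any interface, and fix an enumerated countable dense subset $\A_0\subset\A$. A \emph{patch} is an open set $Q\subset\Theta$ that is the diffeomorphic image of $Y\times(-s_0,s_0)$, with $Y\subset\R^{r-1}$ open, under a map affine in the last variable. The images of the sets $\{y\}\times(-s_0,s_0)$ are its \emph{segments}. The patch is \emph{hidden} if there is an open set $W\supset\{u^\theta:\theta\in Q\}$ with the following property. For each $u\in W$ and almost every $\theta\in Q$, some $a\in\A_0$ is valid at $u$ for all points of the segment through $\theta$.

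\begin{lemma}\label{lem:hide}
Suppose that hidden patches cover almost all of $\Omega_0$. Then there is a valid user, whose response depends only on $\theta^*$ and the current $u$, against whom every learner succeeds with probability zero for almost every $\theta^*$.
\end{lemma}
\begin{proof}
Take a countable subcover $Q_1,Q_2,\dots$, with open sets $W_1,W_2,\dots$. Assign $\theta^*$ to the first patch containing it. The user gives the first element of $\A_0$ that is valid on the whole segment through $\theta^*$. If there is none, or $\theta^*$ is uncovered, the user gives the first element valid for $\theta^*$. Since (\ref{eq:valid}) is an open condition, such an element exists whenever $\A$ contains a valid correction. This defines a valid, Borel measurable user.

Fix a learner and its seed. There are countably many finite response sequences, so the learner can execute only countably many $u$. For each such $u$ and each $i$ with $u\in W_i$, discard the exceptional null subset of $Q_i$. Discard the uncovered points too.

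Suppose that the learner succeeds at a remaining $\theta^*$ assigned to $Q_i$. Then $u^{(k)}\in W_i$ for all $k$ beyond some $k_0$. After $k_0$, the responses depend on $\theta^*$ only through its segment. So the whole run, and with it $\theta^*=\lim\theta_k$, is determined by $i$, the segment and the first $k_0$ responses. Each segment of $Q_i$ therefore contains only countably many such $\theta^*$. By Fubini's theorem, the successful $\theta^*$ form a null set. A second application, over the seed, completes the proof.
\end{proof}

\subsection{The Zero--One Law}

\begin{theorem}\label{thm:imp}
The conclusion of Lemma~\ref{lem:hide} holds in each of the following cases.
\begin{itemize}
\item[(a)] $\A$ is a keyboard with a blind block that contains a key that is not idle.
\item[(b)] $\A$ contains the directions of all nonzero integer combinations of two vectors $a,a'$, and $H(u^\theta)\tran a$ and $H(u^\theta)\tran a'$ are linearly independent for some $\theta$.
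\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $V$ be the block. For almost every $\theta^\circ$, we have $P_VH(u^{\theta^\circ})\ne0$, and Lemma~\ref{lem:blind}(a) gives an analytic unit vector $v(\theta)\in N_V(\theta)$ near $\theta^\circ$. Let $y$ range over a small disc about $\theta^\circ$ in the hyperplane orthogonal to $v(\theta^\circ)$. For small $s_0$, the map $(y,s)\mapsto y+sv(y)$ defines a patch $Q$.

Take a small ball $W$ about $u^{\theta^\circ}$, and shrink $Q$ so that $W$ contains its plans. We can arrange that, for all $u\in W$ and all $y$,
\[
P_VH(u)\neq0,\qquad g:=G(u,y)\text{ satisfies }\norm g\le\bar g,\qquad u=U(y,g).
\]
The vector $P_VH(U(y,g'))v(y)$ is Lipschitz in $g'$ and vanishes at $g'=g-P_Vg$. Thus $\norm{P_VH(u)v(y)}\le L\norm{P_Vg}$ for a constant $L$. The keys in $V$ span $V$ and come in opposite pairs, so one of them has $\ip ag\le-c\norm{P_Vg}$. For this key,
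\[
\ip a{G(u,y+sv(y))}\le-(c-L|s|)\norm{P_Vg}.
\]
Decrease $s_0$ so that $Ls_0<c$. Then $a$ is valid on the whole segment unless $P_Vg=0$. In that case the whole segment lies in $\{\theta:P_VG(u,\theta)=0\}$. This is a proper affine subspace, hence a null set. So $Q$ is hidden.

(b) By analyticity, the independence holds at almost every $\theta^\circ$. It then holds for $H(u)\tran a$ and $H(u)\tran a'$ on a ball $W$ about $u^{\theta^\circ}$. Let $Q$ be a small cube about $\theta^\circ$, with segments parallel to the first axis. For $u\in W$, the affine map
\[
\theta\mapsto\big(\ip a{G(u,\theta)},\ip{a'}{G(u,\theta)}\big)
\]
is onto $\R^2$, so its zero set has codimension two. The segments whose closures meet this set lie in a hyperplane. The closure of any other segment maps to a compact convex set that misses the origin. Some linear functional with integer coefficients is negative on that set. The corresponding combination of $a$ and $a'$ is valid on the closed segment, and so is a nearby element of $\A_0$. So $Q$ is hidden.
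\end{proof}

\begin{corollary}\label{cor:law}
For a keyboard without idle keys, exactly one of the following holds.
\begin{itemize}
\item[(i)] No block is blind. For almost every $\theta^*$, the tilted cutting-plane algorithm succeeds almost surely, at an exponential rate, against every valid user.
\item[(ii)] Some block is blind. There is one valid user against whom every learner almost surely fails, for almost every $\theta^*$.
\end{itemize}
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:blind}(a), Theorem~\ref{thm:conv} and Theorem~\ref{thm:imp}(a).
\end{proof}

\begin{remark}
Theorem~\ref{thm:imp}(b) covers a joystick with two independent axes. It also covers the averaged corrections of \cite{jin}, if any number of presses may be averaged and only the average is known to be valid. In that generality, the problem posed in \cite{jin} has no solution once $H(u^\theta)$ has rank at least two somewhere.
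\end{remark}

\subsection{Lower Bound on the Number of Corrections}

\begin{proposition}\label{prop:lower}
For every keyboard there is a valid user such that, for every learner and almost every $\theta^*$, almost surely $\norm{\theta_k-\theta^*}\ge(2^kk^2)^{-1/r}$ for all large $k$.
\end{proposition}
\begin{proof}
Order the pairs $\pm a$. The user responds from the first pair with $\ip a{G(u,\theta^*)}\neq0$. Fix the seed. For the countably many possible $u$, discard the zero sets of the affine functions $\ip a{G(u,\cdot)}$ that are not identically zero. For the remaining $\theta^*$, the pair is determined by $u$. So $\theta_k$ takes at most $2^k$ values, and the inequality fails at step $k$ on a set of volume $O(k^{-2})$. The Borel--Cantelli lemma and Fubini's theorem finish the proof.
\end{proof}

Thus $(1-o(1))\,r\log_2(1/\epsilon)$ corrections are necessary. Under the rank condition, Theorem~\ref{thm:conv} matches this up to a universal factor.

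\section{Examples}

\subsection{A Robot That Must Leave Its Optimal Plans}\label{sec:tilt}

Take $T=0$, $n=m=3$, $f(x,u)=u$ and $h(x)=\frac12\norm x^2$. In this example, subscripts on $u$ and $\theta$ denote coordinates. Let
\[
J(u,\theta)=\tfrac12\norm u^2-\theta_1(u_1+u_2u_3)-\theta_2(u_2-u_1u_3),\qquad\Omega_0=[-\tfrac12,\tfrac12]^2,
\]
with keys $\pm e_1,\pm e_2,\pm e_3$. The Hessian has eigenvalues $1$ and $1\pm\norm\theta$, so it is positive definite. We have $u^\theta=(\theta_1,\theta_2,0)$ and
\[
H(u)v=(-v_1+v_2u_3,\ -v_2-v_1u_3,\ v_2u_1-v_1u_2).
\]

The vector $\theta=(\frac14,\frac14)$ is regular. A block containing both $e_1$ and $e_2$ forces $v=0$ already at $u^\theta$. Every other block lies in $\spn(e_1,e_3)$, or contains $e_2$ and lies in $\spn(e_2,e_3)$. The optimal responses on these two planes are the lines $\frac14(1-s,1+15s,4s)$ and $\frac14(1-15s,1+s,4s)$. For $v\ne0$, neither the first nor the third entry of $H(u)v$ vanishes identically on the first line. The second entry does not vanish identically on the second line. So case (i) of Corollary~\ref{cor:law} holds.

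Now consider any learner that executes only plans, and a user who presses $\pm e_1$ whenever one of them is valid. At $u^\theta$, the response is determined by the sign of $\theta_1-\theta_1^*$. For a fixed seed, ties can occur for only countably many $\theta_1^*$. For all other values, the run does not depend on $\theta_2^*$. Every such learner, including that of \cite{jin}, therefore fails for almost every $\theta^*$.

\subsection{Linear Systems}

Let $x_{t+1}=\mathsf Ax_t+\mathsf Bu_t$. For two common choices of features, every key spans a blind block. By Theorem~\ref{thm:imp}(a), learning from every user is then impossible on any keyboard with a key that is not idle.

First, suppose that two features are affine. Their columns in $H$ are constant, so a nonzero combination of these columns is orthogonal to any given key.

Second, suppose that the system is controllable, $n\ge m+2$, and the features include all quadratic monomials in the state. Given a key, let $\eta$ be its effect on $x_{T+1}$. Choose $w\neq0$ orthogonal to $\eta$ and to the range of $\mathsf B$. The form $(w\tran\mathsf Ax)^2-(w\tran x)^2$ is nonzero, since $\mathsf A\tran w=\pm w$ would contradict controllability. Its sum along a trajectory is $(w\tran x_{T+1})^2-(w\tran x_0)^2$. The derivative of this sum along the key vanishes for every $u$.

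\subsection{Generic Features with a Shortened Keyboard}

The situation is different for generic features, once the last few inputs are left to the robot.

\begin{theorem}\label{thm:generic}
Suppose that all keys vanish in the last $d$ time steps, where $md\ge r-1$. Suppose that for some $\theta^\circ\in\Omega_0$ the pairs $z_t=(x_t,u_t)$ of the plan are distinct, and $\ip a{b(u^{\theta^\circ})}\neq0$ for every key. Then there is a finite-dimensional space $\mathcal P$ of polynomial maps with the following property. For almost every sufficiently small $\psi\in\mathcal P$, the features $\phi+\psi$ satisfy the rank condition at almost every $\theta^*$. For such features and weights, $(80+o(1))\,r\ln(1/\epsilon)$ corrections almost surely suffice against every valid user.
\end{theorem}
\begin{proof}
Let $\mathcal P$ consist of the polynomial maps $\psi:\R^{n+m}\to(\theta^\circ)^\perp$ of bounded degree whose first derivatives vanish at all $z_t$. Take the degree large enough that their Hessians at the $z_t$ can be prescribed arbitrarily. Adding $\psi$ changes neither $J(\cdot,\theta^\circ)$ nor $H(u^{\theta^\circ})$. For small $\psi$, Assumption~\ref{ass} persists. It suffices to obtain the rank condition at $\theta^\circ$.

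Fix a key $a$ and let $K_a=\{v:\ip a{H(u^{\theta^\circ})v}=0\}$. Stationarity gives $\ip a{H\theta^\circ}=-\ip ab\neq0$. So $K_a$ is a hyperplane complementary to $\theta^\circ$, and $(\theta^\circ)^\perp$ is identified with its dual. Let $E\subset V_0^\perp$ be the space of tilts supported in the last $d$ steps. The differential of $\ip a{H(U(\theta^\circ,\cdot))v}$ at zero is a bilinear form on $K_a\times E$. We need it to have rank $r-1$.

Let $\zeta_t(w)$ be the first-order change of $z_t$ under an input variation $w$, and let $M=\nabla_u^2J(u^{\theta^\circ},\theta^\circ)$. Adding $\psi$ changes the form at $(v,g)$ by
\begin{equation}\label{eq:form}
\sum\nolimits_t\zeta_t(a)\tran\,\nabla^2(v\tran\psi)(z_t)\,\zeta_t(w),\qquad w=M^{-1}g.
\end{equation}
In the last $d$ steps, $\zeta_t(a)=(\eta_t,0)$. Here $\eta_t\neq0$, since otherwise the key would not move $x_{T+1}$ to first order, and $\ip ab$ would vanish.

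For these $t$, take any $r\times m$ matrices $Y_t$ with columns in $(\theta^\circ)^\perp$. Prescribe the mixed state--input block of $\nabla^2(v\tran\psi)(z_t)$ to be $\eta_tv\tran Y_t/\norm{\eta_t}^2$. Set the two diagonal blocks, and the Hessians at earlier times, to zero. Then (\ref{eq:form}) equals $\sum_{t>T-d}v\tran Y_tw_t$. The map $g\mapsto(w_t)_{t>T-d}$ on $E$ is a principal submatrix of $M^{-1}$, so it is invertible. Hence (\ref{eq:form}) can be any bilinear form on $K_a\times E$.

Since $\dim E=md\ge r-1$, some $\psi$ gives rank $r-1$. The form is affine in $\psi$, so almost every $\psi$ does. There are finitely many keys, and the claim follows.
\end{proof}

\subsection{Inverted Pendulum}

We finally treat the nonlinear benchmark of \cite[Sec.~V-A]{jin}, with no perturbation of its features. The pendulum has unit mass and length, damping $0.1$ and Euler step $\Delta=0.2$, and it starts at rest at angle $\alpha=0$. The features are $(\alpha^2,\alpha,\dot\alpha^2,u^2)$, and $h=10(\alpha-\pi)^2+10\dot\alpha^2$. We allow any gravity constant in $(0,10]$ and any $T\ge7$. In \cite{jin}, $T=30$ and all true weights equal $\frac12$. Subscripts on $\theta$ again denote coordinates.

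\begin{proposition}\label{prop:pend}
Let $\Omega_0\subset\{\theta_4>0\}$ be a box that satisfies Assumption~\ref{ass} and whose interior meets $\{0<\theta_3\le\frac12\}$.
\begin{itemize}
\item[(a)] If signed torque corrections are accepted at all times $0,\dots,T$, then some valid user defeats every learner for almost every $\theta^*$.
\item[(b)] If they are accepted only at times $0,\dots,T-6$, then no block is blind. So almost every $\theta^*$ is learned exponentially fast from every valid user.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:pend}. Part (a) does not conflict with the simulations of \cite{jin}, where the correction time is drawn uniformly at random.

\section{Conclusion}

Validity of directional corrections suffices to learn an objective from a keyboard exactly when no block of keys is blind. In that case the robot can create its own margin by tilting its plan, and both the weights and the motion converge exponentially. A richer interface gives the user more ways to be correct without being informative. Restricting the interface can therefore provide a guarantee that no update rule could provide alone.

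\appendices

\section{Proof of Lemma \ref{lem:cut}}\label{app:cut}

Validity gives $\theta^*\in\Omega_k$. For a valid key the normal in (\ref{eq:plane}) is nonzero. Otherwise $\sigma_a(g)\ge0$ would force $\ip ag=0$, and then $\ip a{G(u,\theta^*)}=0$. The hyperplane meets $\theta_k+\frac12B_k\Ball$, so $\Omega_k$ has nonempty interior.

Choose affine coordinates in which the old MVE is $\Ball$. Then $\Omega_k\subset\{x:\ip ex\le\frac12\}$ for a unit vector $e$. John's theorem \cite{ball} gives unit vectors $y_i$ and weights $c_i>0$ with
\[
\ip{y_i}x\le1\ \text{ on }\Omega_{k-1},\qquad\sum c_iy_i=0,\qquad\sum c_iy_iy_i\tran=I.
\]
Write the new MVE as $z+(I+X)\Ball$, with $I+X$ positive definite. Put $\tau=-\tr X$, and let $F$ be the Frobenius norm of $X$. Since $z+(I+X)y_i\in\Omega_{k-1}$, the numbers $s_i=-\ip z{y_i}-y_i\tran Xy_i$ are nonnegative. Also $\sum c_is_i=\tau$, so $\tau\ge0$. By the Cauchy--Schwarz inequality,
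\[
-\ip ze=\sum c_is_i\ip{y_i}e+\sum c_i(y_i\tran Xy_i)\ip{y_i}e\le\tau+F.
\]
The point $z+(I+X)e$ satisfies the cut, so $-\ip ze\ge\frac12-F$. Hence $\tau\ge\frac12-2F$.

For $x>-1$ we have $x-\ln(1+x)\ge x^2/(2+2|x|)$. Applying this to the eigenvalues of $X$ gives
\[
-\ln\det(I+X)\ge\max\{0,\tfrac12-2F\}+\frac{F^2}{2+2F}.
\]
The right side is smallest at $F=\frac14$, where it equals $\frac1{40}$. \qed

\section{Proof of Lemma \ref{lem:sub}}\label{app:sub}

The existence of $D$ follows from analyticity and compactness. If $X$ has dimension zero, then $\norm F$ is bounded below and there is nothing more to prove. Otherwise, cover $K\times X$ by finitely many relatively open sets $K_i\times X_i$, with $X_i$ convex. Choose them so that on each one, some component of $F$ has a derivative of a fixed order $j\le D$, along a fixed direction, of absolute value at least $c_1>0$.

If $|\varphi^{(j)}|\ge c_1$ on an interval and $j\ge1$, then $\{|\varphi|\le\delta\}$ has length at most $C_j(\delta/c_1)^{1/j}$ \cite{ccw}. For $j=0$ and $\delta<c_1$, this set is empty. Apply this on the lines in the chosen direction, and integrate over the projection of the sampling ball. For $\delta<\min\{c_1,1\}$ we get $\Pr\{\norm F\le\delta\}\le C\delta^{1/D}/\rho$. Now take $\delta=c(\beta\rho)^D$. \qed

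\section{Proof of Proposition \ref{prop:pend}}\label{app:pend}

Eliminate $\dot\alpha_t=(\alpha_{t+1}-\alpha_t)/\Delta$. The dynamics become
\begin{equation}\label{eq:pdyn}
\alpha_{t+2}=\kappa\alpha_{t+1}-\Gamma(\alpha_t)+\Delta^2u_t,\qquad\alpha_0=\alpha_1=0,
\end{equation}
where $\kappa=1.98$ and $\Gamma(\alpha)=0.98\,\alpha+\gamma\sin\alpha$ with $0<\gamma\le0.4$. Note that $\Gamma'\ge0.58$ and that $\Gamma'$ is not constant. Write $J=S+\theta_4\norm u^2$, with $S$ a quadratic function of the angles. Put $\lambda=2\theta_3/\Delta^2$. For $2\le s\le T$,
\[
S_s:=\partial S/\partial\alpha_s=(2\theta_1+2\lambda)\alpha_s+\theta_2-\lambda(\alpha_{s-1}+\alpha_{s+1}).
\]
The chain rule gives $\partial J/\partial u_t=2\theta_4u_t+\Delta^2\mu_{t+2}$, where
\begin{align}
\mu_s&=S_s+\kappa\mu_{s+1}-\Gamma'(\alpha_s)\mu_{s+2}\qquad(2\le s\le T),\label{eq:adj}\\
\mu_{T+1}&=\lambda(\alpha_{T+1}-\alpha_T)+20(\alpha_{T+1}-\pi)+0.98\,\mu_{T+2},\label{eq:adj1}\\
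\mu_{T+2}&=20(\alpha_{T+2}-\alpha_{T+1})/\Delta^2.\label{eq:adj2}
\end{align}
For the key at time $t$, let $\eta_s=\partial\alpha_s/\partial u_t$. Then $\eta_s=0$ for $s\le t+1$ and $\eta_{t+2}=\Delta^2$. For $s\ge t+1$, we have $\eta_{s+2}=\kappa\eta_{s+1}-\Gamma'(\alpha_s)\eta_s$, so $\eta_s$ and $\eta_{s+1}$ never both vanish. The entry of $H(u)v$ for this key is
\[
F_t=2v_4u_t+\sum_{s=0}^T\Big[(2v_1\alpha_s+v_2)\eta_s+\frac{2v_3}{\Delta^2}(\alpha_{s+1}-\alpha_s)(\eta_{s+1}-\eta_s)\Big].
\]

\subsection{The Full Keyboard}

We have $F_T=2v_4u_T$ and $F_{T-1}=2v_4u_{T-1}+2v_3(\alpha_{T+1}-\alpha_T)$. Neither involves $v_1$, so each of these keys spans a blind block. By Theorem~\ref{thm:imp}(a), it suffices to show that they are not both idle.

Suppose they are. Then every plan has $u_T=u_{T-1}=0$ and $\alpha_{T+1}=\alpha_T$. Stationarity gives $\mu_{T+2}=\mu_{T+1}=0$. Equations (\ref{eq:adj1}) and (\ref{eq:pdyn}) then give $\alpha_{T+1}=\alpha_T=\alpha_{T-1}=\pi$.

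For $s=T,\dots,2$, compute $\mu_s$ from (\ref{eq:adj}), then $u_{s-2}=-\Delta^2\mu_s/(2\theta_4)$, then $\alpha_{s-2}$ from (\ref{eq:pdyn}) by inverting $\Gamma$. This expresses $\alpha_0$ as an analytic function of $\theta$ on the whole half-space $\theta_4>0$. The function vanishes on $\Omega_0$. But it equals $\pi$ when $\theta_1=\theta_2=0$, a contradiction.

\subsection{The Shortened Keyboard}

Take $\theta$ in the interior of $\Omega_0$ with $0<\theta_3<\frac12$, so that $0<\lambda<25$. Let $\mathcal M$ be the set of $u$ with $\partial J/\partial u_t=0$ for all $t\le T-6$. We first parametrize $\mathcal M$ analytically by $(u_0,u_1,\alpha_{T-3},\dots,\alpha_T)\in\R^6$.

The inputs $u_0,u_1$ determine $\mu_2,\mu_3$ by stationarity. Running (\ref{eq:adj}), stationarity and (\ref{eq:pdyn}) forward determines $u_t$ for $t\le T-6$ and $\alpha_s$ for $s\le T-4$. Given the four free angles, (\ref{eq:adj}) determines $\mu_s$ up to $s=T+1$. Here $\mu_T$ does not depend on $\alpha_T$, and $\mu_{T+1}$ is affine in $\alpha_T$ with slope $-\lambda/\Gamma'(\alpha_{T-1})$. Next, $\alpha_{T+1}$ and $\mu_{T+2}$ solve
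\begin{align}
(\lambda+20)\alpha_{T+1}+0.98\,\mu_{T+2}&=\mu_{T+1}+\lambda\alpha_T+20\pi,\label{eq:s1}\\
\lambda\alpha_{T+1}+\Gamma'(\alpha_T)\mu_{T+2}&=(2\theta_1+2\lambda)\alpha_T+\kappa\mu_{T+1}+\theta_2-\lambda\alpha_{T-1}-\mu_T.\label{eq:s2}
\end{align}
The determinant is at least $0.58(\lambda+20)-0.98\lambda>0$. Finally, (\ref{eq:adj2}) gives $\alpha_{T+2}$.

Let $v\in N_V(\theta)$, and let $t\le T-6$ be the time of a key in $V$. Then $F_t$ vanishes on $\mathcal M$ near $u^\theta$, and hence on all of $\R^6$. We show that $v=0$ for almost every such $\theta$.

\emph{1) $v_3=0$.} None of $\eta_0,\dots,\eta_{T+1}$ depends on $\alpha_T$. The difference $\eta_{T+1}-\eta_T=0.98\,\eta_T-\Gamma'(\alpha_{T-1})\eta_{T-1}$ is nonzero on a nonempty open set of the other five coordinates. Suppose $v_3\ne0$. On that set, $F_t\equiv0$ forces $\alpha_{T+1}$ to be affine in $\alpha_T$, say with slope $y$. By (\ref{eq:s1}) and (\ref{eq:s2}), both $\mu_{T+2}$ and $\Gamma'(\alpha_T)\mu_{T+2}$ are then affine in $\alpha_T$. This forces $\mu_{T+2}=0$. Comparing slopes gives
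\[
(\lambda+20)y=\lambda-\frac{\lambda}{\Gamma'(\alpha_{T-1})},\qquad
\lambda y=2\theta_1+2\lambda-\frac{\kappa\lambda}{\Gamma'(\alpha_{T-1})}.
\]
Both hold on an interval of $\alpha_{T-1}$, so $\kappa=\lambda/(\lambda+20)<1$. This is false.

\emph{2) $v_1=0$.} Now $\partial F_t/\partial\alpha_T=2v_1\eta_T$. The function $\eta_T=\kappa\eta_{T-1}-\Gamma'(\alpha_{T-2})\eta_{T-2}$ is not identically zero in $\alpha_{T-2}$.

\emph{3) $v_2=0$.} Now $F_t=2v_4u_t+v_2\sum_{s\le T}\eta_s$. The quantities $u_t$ and $\eta_s$ for $s\le T-2$ do not depend on the free angles. If $\eta_{T-2}\ne0$, the sum varies with $\alpha_{T-2}$. If $\eta_{T-2}=0$, then $\eta_{T-3}\ne0$, and $\eta_{T-1}+\eta_T=-(1+\kappa)\Gamma'(\alpha_{T-3})\eta_{T-3}$ varies with $\alpha_{T-3}$.

\emph{4) $v_4=0$.} It remains to show that $u_t\not\equiv0$ on $\mathcal M$. The forward recursion makes $u_t$ analytic in $(u_0,u_1,\theta)$ on $\R^2\times\{\theta_4>0\}$. Set $\theta_1=\theta_2=\theta_3=0$ and linearize at $u_0=u_1=0$. The recursion becomes $\Gamma'(0)\mu_{s+2}=\kappa\mu_{s+1}-\mu_s$, which maps $(\mu_2,\mu_3)$ invertibly to $(\mu_{t+2},\mu_{t+3})$. So $u_t$ is a nonzero analytic function, and $u_t(\cdot,\cdot,\theta)\not\equiv0$ for almost every $\theta$.

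Thus regular weight vectors exist, and no block is blind. \qed

Boxes satisfying the hypotheses of the proposition exist. For $\theta_1,\theta_3>0$, the function $S$ is a strongly convex quadratic in $(\alpha_2,\dots,\alpha_{T+2})$, and these angles are global coordinates on the input space. Its nondegenerate minimizer persists for small $\theta_4>0$.

\section{Discussion}

\subsection{Learning Only the Motion}
Suppose that $H(u^\theta)$ has rank $r$ for some $\theta$. Then $\theta\mapsto u^\theta$ is an immersion on an open set of full measure, and its fibers in that set are countable. The proof of Lemma~\ref{lem:hide} then applies with $\lim u^{(k)}$ in place of $\lim\theta_k$. So the user of Theorem~\ref{thm:imp} also prevents convergence of the motion alone. The theorem makes no claim about a learner that estimates $\theta^*$ while never letting its motion converge.

\subsection{Constants and Noise}
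The constant $C$ in (\ref{eq:rate}) comes from compactness, and it may be large. The $o(1)$ terms refer to $\epsilon\to0$ on a fixed problem. Without the rank condition, our bound on $\nu$ can grow with the horizon, and we do not claim that it is optimal. The impossibility results hold even though the user never errs. Theorem~\ref{thm:conv} requires every correction to be valid, and we leave its extension to erroneous corrections open.

\begin{thebibliography}{99}
\bibitem{jin} W. Jin, T. D. Murphey, Z. Lu, and S. Mou, ``Learning from human directional corrections,'' \emph{IEEE Trans. Robotics}, vol. 39, 2023; arXiv:2011.15014.
\bibitem{coactive} P. Shivaswamy and T. Joachims, ``Coactive learning,'' \emph{J. Artif. Intell. Res.}, vol. 53, pp. 1--40, 2015.
\bibitem{jain} A. Jain, S. Sharma, T. Joachims, and A. Saxena, ``Learning preferences for manipulation tasks from online coactive feedback,'' \emph{Int. J. Robotics Res.}, vol. 34, pp. 1296--1313, 2015.
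\bibitem{bajcsy} A. Bajcsy, D. P. Losey, M. K. O'Malley, and A. D. Dragan, ``Learning robot objectives from physical human interaction,'' in \emph{Proc. CoRL}, 2017.
\bibitem{xie} Z. Xie, W. Zhang, Y. Ren, Z. Wang, G. J. Pappas, and W. Jin, ``Safe MPC alignment with human directional feedback,'' arXiv:2407.04216, 2024.
\bibitem{incomplete} W. Jin, D. Kuli\'c, S. Mou, and S. Hirche, ``Inverse optimal control from incomplete trajectory observations,'' \emph{Int. J. Robotics Res.}, vol. 40, 2021.
\bibitem{receding} Z. Jin, J. Li, and D. Fridovich-Keil, ``Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems,'' arXiv:2609.14053, 2026.
\bibitem{gollapudi} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider, ``Contextual recommendations and low-regret cutting-plane algorithms,'' in \emph{Proc. NeurIPS}, 2021.
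\bibitem{cai} Y. Cai et al., ``Efficient online inverse optimization with $O(d)$ regret,'' arXiv:2609.13440, 2026.
\bibitem{sakaue} S. Sakaue, ``Tight regret bound for online inverse linear optimization via multiscale matrix weights,'' arXiv:2609.26978, 2026.
\bibitem{gupta} A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff, ``Optimal and efficient online inverse optimization,'' arXiv:2610.08735, 2026.
\bibitem{karabag} M. O. Karabag, C. Neary, and U. Topcu, ``Smooth convex optimization using sub-zeroth-order oracles,'' arXiv:2103.00667, 2021.
\bibitem{chenguo} H.-F. Chen and L. Guo, \emph{Identification and Stochastic Adaptive Control}. Birkh\"auser, 1991.
\bibitem{losey} D. P. Losey and M. K. O'Malley, ``Including uncertainty when learning from human corrections,'' in \emph{Proc. CoRL}, 2018.
\bibitem{block} A. Block and M. Simchowitz, ``Efficient and near-optimal smoothed online learning for generalized linear functions,'' in \emph{Proc. NeurIPS}, 2022.
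\bibitem{tke} S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, ``The method of inscribed ellipsoids,'' \emph{Soviet Math. Dokl.}, vol. 37, pp. 226--230, 1988.
\bibitem{zhou} L. Zhou, ``Sharp volume contraction of a centrally cut John ellipsoid,'' arXiv:2611.29323, 2026.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997, pp. 1--58.
\bibitem{ccw} A. Carbery, M. Christ, and J. Wright, ``Multidimensional van der Corput and sublevel set estimates,'' \emph{J. Amer. Math. Soc.}, vol. 12, pp. 981--1015, 1999.
\end{thebibliography}

\end{document}
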